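# Leader Selection for Meeting an Exponential Bound on Convergence Error: A Constant-Factor Approach for $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

***Abstract*—The followers in a leader-follower system deviate from their desired states until the system converges, and the deviation depends on which nodes lead. We study the cheapest leader set that makes the $\ell^p$ convergence error decay at a prescribed exponential rate, at all times and from all initial states. For each fixed rational $1<p<\infty$, we give a deterministic polynomial-time algorithm for weighted directed networks. Its approximation ratio is arbitrarily close to $4\max\{p-1,1/(p-1)\}^2$. The rate is met exactly when $p=2$. For other $p$ it is met up to an additive $\delta$, in time polynomial in $\log(1/\delta)$. For symmetric weights, we find at most $4k$ leaders whose worst-case $\ell^2$ error is, at every time, no larger than that of the best $k$ leaders. The method also gives a 4-approximation for deleting the fewest nodes of an undirected graph to meet a bound on its spectral radius. For $p=1$ and $p=\infty$, no constant ratio is possible unless P = NP.**

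## I. Introduction

Vehicle formations, sensor networks, and other networked systems are often steered through a few leader nodes, while the remaining nodes average the states of their neighbors. Each leader has a cost. A basic design question is how few leaders suffice to keep the followers' intermediate errors within a given specification.

Clark, Bushnell, and Poovendran [1] posed this question for the $\ell^p$ convergence error, and developed it with Alomair in [2]. They replaced the error by a supermodular upper bound and selected leaders greedily. For the number of leaders, this approach gives a logarithmic guarantee, relative to the best set for the upper bound.

With symmetric weights, the true worst-case $\ell^2$ error is determined by the smallest eigenvalue of the grounded Laplacian. The closest earlier work on meeting a bound on this eigenvalue is [3], whose guarantee is logarithmic in an instance-dependent quantity. For the related problem of reducing a spectral radius, [4] gives logarithmic and polylogarithmic ratios while allowing the threshold to be exceeded. Constant factors are known for increasing algebraic connectivity by adding links [5], but they approximate the eigenvalue and do not meet a threshold. To our knowledge, no constant ratio was known for the number of nodes needed to meet a general threshold of either kind.

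In this paper, we work with the error itself, and require it to stay below $e^{-\lambda t}$ times its initial value for all $t\ge0$. We allow directed links, arbitrary nonnegative weights, and arbitrary positive leader costs. For fixed rational $1<p<\infty$, put

$$K=\max\{p-1,\ 1/(p-1)\}.$$

We approximate the minimum cost within $(1+\zeta)4K^2$ for any $\zeta>0$. There is no loss in $\lambda$ when $p=2$, and an additive loss that can be made exponentially small otherwise. We also show that, unless P = NP, the ratio must grow as $p$ approaches $1$ or $\infty$.

For symmetric weights and $p=2$, our requirement is equivalent to a worst-case error bound at a single deadline. In other cases it is stronger, and our guarantee is relative to the cheapest set satisfying it at all times.

The method gives each undecided node a finite feedback gain, and associates with that gain a fractional number of leaders. We prove that stabilizing gains can be rounded to leaders without losing stability. We also prove that gains which are only about twice as large as necessary yield a linear inequality satisfied by every feasible leader set. Lowering the gains gradually must produce either a cheap solution or such an inequality.

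Several ingredients are borrowed. Alternating between rounding and finding a violated inequality follows [6], and the outer iteration is that of Garg and Könemann [7]. Lemma 3 is a ground-state representation in the spirit of [8]. For positive semidefinite quadratic forms, our rounding step is the sequential sampling rule for a determinantal process, such as the roots of a random spanning forest [9]. Its use as a potential argument is related to the barrier method of [10].

Section II gives the model and background. Section III develops the algorithm. Section IV presents applications and lower bounds, and Section V concludes. Section VI is an appendix.

## II. System Model and Background

This section defines the error requirement and expresses it through a convex function.

### A. Network Model

The nodes are $V=\{1,\dots,n\}$. The weights satisfy $W_{ij}\ge0$ and $W_{ii}=0$, and $(i,j)$ is a link when $W_{ij}>0$. No connectivity is assumed. Leaders $i\in S$ hold the target value $x^*$, and followers obey

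$$\dot x_i(t)=\sum_j W_{ij}\,(x_j(t)-x_i(t)).$$

Let $L=\operatorname{diag}(W\mathbf 1)-W$. For a matrix $A$, let $A_S$ be obtained by deleting the rows and columns in $S$. The followers' errors $e_i=x_i-x^*$ satisfy $\dot e=-L_Se$. As in [1], the convergence error is $\epsilon_t^p(S)=\|e(t)\|_p$. Node $v$ has cost $c_v>0$, and $c(S)=\sum_{v\in S}c_v$.

*Definition 1:* The *guaranteed rate* $R_p(S)$ is the largest $\lambda$ such that

$$\epsilon_t^p(S)\le e^{-\lambda t}\epsilon_0^p(S)$$

for all $t\ge0$ and all initial follower states. We set $R_p(V)=+\infty$.

If $W$ is symmetric, then $R_2(S)=\lambda_{\min}(L_S)$. The worst-case value of $\epsilon_t^2(S)/\epsilon_0^2(S)$ is then exactly $e^{-R_2(S)t}$ at each time $t$.

### B. Background – Logarithmic Norms and Young's Inequality

Fix a rational $1<p<\infty$ and let $s=1/p$. Given real numbers $a_i$, define

$$Q(u)=\sum_i a_iu_i-\sum_{i,j}W_{ij}u_i^{1-s}u_j^{s},\qquad u\in\mathbb R^V_{\ge0}. \tag{1}$$

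The function $Q$ is convex and positively homogeneous. Let $\mathcal C(S)$ be the cone of nonnegative vectors that vanish on $S$.

*Definition 2:* A set $S$ is *feasible* if $Q\ge0$ on $\mathcal C(S)$. It is *$\delta$-feasible* if $Q(u)>-\delta\mathbf 1^Tu$ for every nonzero $u\in\mathcal C(S)$.

The following is the standard logarithmic-norm criterion [11].

*Lemma 1:* Let $a_i=\sum_jW_{ij}-\lambda$. Then $S$ is feasible if and only if $R_p(S)\ge\lambda$, and $\delta$-feasible if and only if $R_p(S)>\lambda-\delta$.

*Proof:* With $u_i=|e_i|^p$, differentiation gives

$$\frac1p\frac{d}{dt}\|e\|_p^p\le-Q(u)-\lambda\|e\|_p^p,$$

with equality when $e\ge0$. Grönwall's inequality, together with the equality case at $t=0$, shows that $R_p(S)-\lambda=\min\{Q(u):u\in\mathcal C(S),\ \mathbf 1^Tu=1\}$. ■

We also use two refinements of Young's inequality due to Kittaneh and Manasrah [12]. A proof is included in the appendix.

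*Lemma 2:* Let $s_0=\min\{s,1-s\}$. For all $x,y\ge0$,

$$s_0(x-y)^2\le(1-s)x^2+sy^2-x^{2(1-s)}y^{2s}\le Ks_0(x-y)^2 .$$

## III. Proposed Leader Selection Approach

We first relax the choice of leaders to a choice of gains. We then prove the rounding theorem and the valid inequality, and combine them into an algorithm. Through Theorem 3, the numbers $a_i$ in (1) are arbitrary. Fix $0<\delta\le1$.

### A. Construction of Soft Leaders

A *configuration* $(H,z)$ consists of a leader set $H$ and gains $z_v\ge0$ for the nodes of $U=V\setminus H$. Write

$$d_v=z_v+\delta,\qquad Q_d(u)=Q(u)+d^Tu,\qquad u\in\mathcal C(H).$$

In the network, this amounts to linking each $v\in U$, with weight $d_v$, to an extra node held at $x^*$.

The configuration is *stable* if $Q_d(u)>0$ for every nonzero $u\in\mathcal C(H)$. For a stable configuration and $v\in U$, define

$$g_v=\min\{Q_d(u):u\in\mathcal C(H),\ u_v=1\},\qquad m_v=\frac{z_v}{g_v}.$$

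By homogeneity and compactness, the minimum is attained and is positive. The value $g_v$ is nondecreasing in the gains and in $H$. We regard $m_v$ as a fractional leader at $v$, and assign the configuration the cost

$$\Phi(H,z)=c(H)+K\sum_{v\in U}c_vm_v .$$

For $U\ne\emptyset$, the *load* of the configuration is

$$\theta=\max\{-Q(u):u\in\mathcal C(H),\ d^Tu=1\}.$$

Thus

$$Q_d(u)\ge(1-\theta)\,d^Tu\quad\text{on }\mathcal C(H), \tag{2}$$

and the configuration is stable exactly when $\theta<1$.

### B. Connection to Electrical Networks

After a change of variables, $Q_d$ is a diagonal term plus a term comparable to the energy of a resistor network. Products and powers of vectors are taken entrywise.

*Lemma 3:* Let $\bar u\in\mathcal C(H)$ have support $P$. For $i,j\in P$, put

$$C_{ij}=W_{ij}\bar u_i^{1-s}\bar u_j^{s},\qquad \pi_i=\bar u_i\,\frac{\partial Q_d}{\partial u_i}(\bar u),\qquad \mathcal D(\phi)=s_0\sum_{i,j\in P}C_{ij}(\phi_i-\phi_j)^2 .$$

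(a) For every $\phi\in\mathbb R^P_{\ge0}$,

$$Q_d(\bar u\phi^2)=\sum_{i\in P}\pi_i\phi_i^2+\mathcal E(\phi),\qquad\text{where}\quad \mathcal D(\phi)\le\mathcal E(\phi)\le K\mathcal D(\phi). \tag{3}$$

(b) Suppose that $Q_d(\bar u)$ cannot be decreased by raising a single coordinate in $U\setminus P$. Then no link, in either direction, joins $P$ to $U\setminus P$. Hence, for any gains, $Q_d(u)=Q_d(u|_P)+Q_d(u|_{U\setminus P})$.

*Proof:* We have $\pi_i=(a_i+d_i)\bar u_i-(1-s)\sum_jC_{ij}-s\sum_jC_{ji}$. Substitution gives the identity in (3), with

$$\mathcal E(\phi)=\sum_{i,j\in P}C_{ij}\left[(1-s)\phi_i^2+s\phi_j^2-\phi_i^{2(1-s)}\phi_j^{2s}\right].$$

The bounds follow from Lemma 2.

For (b), suppose that $j\in U\setminus P$ is linked to $P$. Raising its coordinate from $0$ to $\tau$ adds $O(\tau)$ to $Q_d$, and subtracts at least a positive multiple of $\tau^s$ or $\tau^{1-s}$. For small $\tau$, this is a decrease. ■

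*Theorem 1:* For every stable configuration $(H,z)$, there is a $\delta$-feasible set $S$ with $c(S)\le\Phi(H,z)$.

The proof decides one node at a time, either making it a leader or removing its gain. The first choice lowers the other fractional leaders, and the second raises them. We show that one probability balances these effects for all other nodes at once.

*Proof:* Choose $v\in U$ with $z_v>0$, and let $q=\min\{1,Km_v\}$. Option 1 adds $v$ to $H$, which preserves stability. Option 0, available when $q<1$, sets $z_v=0$. It also preserves stability, because $Q_d(u)\ge g_vu_v$ gives

$$Q_d(u)-z_vu_v\ge(1-m_v)Q_d(u). \tag{4}$$

Superscripts $1$ and $0$ will denote values after these options. If $q=1$, then $\Phi^1\le\Phi$ by monotonicity. Suppose that $q<1$. We claim that

$$\frac q{g_i^1}+\frac{1-q}{g_i^0}\le\frac1{g_i}\qquad\text{for all } i\in U\setminus\{v\}. \tag{5}$$

Write $g=g_i$, and let $\bar u$ attain this minimum, with support $P$. By Lemma 3(b) and stability, the minima defining $g_i^0$ and $g_i^1$ can be restricted to vectors supported on $P$. The same holds for $g_v$ if $v\in P$. If $v\notin P$, then $g_i^0=g_i^1=g$, and (5) holds.

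Let $v\in P$. Stationarity gives $\pi_j=0$ for $j\ne i$, and taking $\phi=\mathbf 1$ in (3) gives $\pi_i=g$. Thus

$$Q_d(\bar u\phi^2)=g\phi_i^2+\mathcal E(\phi).$$

Let $\kappa$ be the minimum of $\mathcal D(\chi)$ subject to $\chi_i=0$ and $\chi_v=1$. This is an effective conductance. By truncation, it is attained by some $\chi\in[0,1]^P$. By scaling and translation, $\mathcal D(\phi)\ge\kappa(\phi_i-\phi_v)^2$ for every $\phi$.

Take $\phi=\beta\mathbf 1+(1-\beta)\chi$ with $\beta=\kappa/(g+\kappa)$. Since $\phi_v=1$,

$$g_v\bar u_v\le g\beta^2+K\kappa(1-\beta)^2\le K\frac{g\kappa}{g+\kappa}.$$

In particular, $\kappa>0$. Setting $\tau=z_v\bar u_v$, we obtain

$$q_0:=\frac{\tau(g+\kappa)}{g\kappa}\le\frac{Kz_v}{g_v}=q<1,$$

and therefore $\tau<\kappa$. The lower bound in (3) now gives

$$g_i^1\ge g+\kappa,\qquad g_i^0\ge\min_{b\in\mathbb R}\left[g+\kappa(1-b)^2-\tau b^2\right]=\frac{g\kappa(1-q_0)}{\kappa-\tau}.$$

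Since $g_i^1\ge g_i^0$ and $q\ge q_0$,

$$\frac q{g_i^1}+\frac{1-q}{g_i^0}\le\frac{q_0}{g_i^1}+\frac{1-q_0}{g_i^0}\le\frac\tau{g\kappa}+\frac{\kappa-\tau}{g\kappa}=\frac1g .$$

This proves (5).

Multiply (5) by $Kc_iz_i$, sum over $i$, and use $qc_v=Kc_vm_v$. The result is $q\Phi^1+(1-q)\Phi^0\le\Phi$, so the cheaper option does not increase $\Phi$. After at most $n$ steps, we reach a stable configuration $(S,0)$. Its cost is $c(S)$, and its stability says that $S$ is $\delta$-feasible. ■

The next theorem supplies the lower bound against which this rounding is compared.

*Theorem 2:* Let $(H,z)$ have load $1/2\le\theta<1$. Then there is $w\in\mathbb R^V_{\ge0}$, vanishing on $H$, such that

$$\sum_{v\in T}w_v\ge1\quad\text{for every feasible }T, \tag{6}$$

$$\sum_{v\in U}w_vm_v\le\frac K{(1-\theta)^2}. \tag{7}$$

*Proof:* Choose any $\xi\in\mathcal C(H)$ with $d^T\xi=1$ and $Q(\xi)\le-1/2$. Define

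$$J(u)=Q_d(u)-2\sum_{i\in U}d_i\sqrt{\xi_iu_i},\qquad F(T)=\min_{u\in\mathcal C(H\cup T)}J(u),$$

and let $w_v=F(\{v\})-F(\emptyset)$. By Cauchy–Schwarz,

$$\sum_{i\in U}d_i\sqrt{\xi_iu_i}\le\sqrt{d^Tu}. \tag{8}$$

Together with (2), this shows that the minima are attained. Clearly $w\ge0$, and $w$ vanishes on $H$.

We first show that $F$ is submodular, by the lattice argument of [13]. Writing $\wedge$ and $\vee$ for entrywise minimum and maximum, we have

$$J(u\wedge u')+J(u\vee u')\le J(u)+J(u').$$

Indeed, terms in one variable contribute equally to both sides, and the terms $-W_{ij}u_i^{1-s}u_j^s$ satisfy the inequality by rearrangement. Applying this to minimizers for $T$ and $T'$ gives $F(T\cup T')+F(T\cap T')\le F(T)+F(T')$. Consequently,

$$\sum_{v\in T}w_v\ge F(T)-F(\emptyset).$$

Now $F(\emptyset)\le J(4\xi)=4Q(\xi)\le-2$. If $T$ is feasible, then (8) gives $J(u)\ge d^Tu-2\sqrt{d^Tu}\ge-1$ on $\mathcal C(H\cup T)$. This proves (6).

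For (7), let $\bar u$ attain $F(\emptyset)$, with support $P$. Lemma 3(b) applies, since raising a coordinate so as to decrease $Q_d$ would also decrease $J$. Stationarity gives $\pi_i=d_i\sqrt{\xi_i\bar u_i}\ge0$ for $i\in P$. By (3),

$$J(\bar u\phi^2)-F(\emptyset)=\sum_{i\in P}\pi_i(1-\phi_i)^2+\mathcal E(\phi). \tag{9}$$

We claim that $w_v\le Kg_v\bar u_v$ for all $v\in U$. If $v\notin P$, both sides vanish. Otherwise, Lemma 3(b) provides $\phi\ge0$ with $\phi_v=1$ and $Q_d(\bar u\phi^2)=g_v\bar u_v$. Put $\phi'_i=\max\{1-\phi_i,0\}$. Then $\phi'_v=0$, $|1-\phi'_i|\le\phi_i$, and

$$\mathcal E(\phi')\le K\mathcal D(\phi')\le K\mathcal D(\phi)\le K\mathcal E(\phi).$$

Using $\phi'$ in (9) gives

$$w_v\le\sum_{i\in P}\pi_i\phi_i^2+K\mathcal E(\phi)\le Kg_v\bar u_v,$$

as claimed. Hence $\sum_vw_vm_v\le Kz^T\bar u\le Kd^T\bar u$. Finally, (2), (3), and (8) give

$$(1-\theta)\,d^T\bar u\le Q_d(\bar u)=\sum_{i\in P}\pi_i\le\sqrt{d^T\bar u}.$$

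Thus $d^T\bar u\le(1-\theta)^{-2}$, which proves (7). ■

### C. Problem Formulation and Algorithms

We consider the counterparts of the two problems in [1]. The first is

$$\text{minimize } c(S)\quad\text{s.t. } S\text{ is feasible}. \tag{10}$$

By Lemma 1, this includes the constraint $R_p(S)\ge\lambda$. Let $\mathrm{OPT}$ denote the optimal value, which exists because $V$ is feasible. The second problem, for $1\le k<n$, is

$$\text{maximize } R_p(S)\quad\text{s.t. } |S|\le k. \tag{11}$$

All input numbers are rational. Given an accuracy $0<\zeta\le1$, set

$$\eta=\zeta/20,\qquad\gamma=4K(1+10\eta),\qquad\Lambda=1+\max_i|a_i|+\sum_{i,j}W_{ij}.$$

The first algorithm below takes a fractional leader set $y$ and lowers the gains until Theorem 1 or Theorem 2 can be used. The second adjusts $y$ within a budget $B$. We analyze both with exact solutions of the convex subproblems, and treat finite precision in Section VI-B.

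> **Algorithm soft-leaders.** Input: $y\in\mathbb R^V_{>0}$.
>
> 1. Set $H=\{v:\gamma y_v\ge1\}$, and $z_v=\Lambda/\eta$ for $v\in U$. If $U=\emptyset$, return $(H,z)$.
> 2. If $\theta\ge1/2$, return the vector $w$ of Theorem 2.
> 3. If $m_v\le\gamma y_v$ for all $v\in U$, return $(H,z)$.
> 4. Choose $v$ with $m_v>\gamma y_v$, divide $z_v$ by $1+\eta$, and go to Step 2.

> **Algorithm budget-leaders.** Input: $B>0$.
>
> Set $\omega_v=1$ for all $v$. Repeat the following at most $1+\lceil4\eta^{-2}n\ln n\rceil$ times, and report failure if no set is returned.
>
> 1. Set $\Omega=\sum_v\omega_v$ and $y_v=B\omega_v/(c_v\Omega)$. Run **soft-leaders** on $y$.
> 2. If it returns a configuration, round it as in Theorem 1 and return the resulting set.
> 3. If it returns $w$, set $\sigma=\max_vw_v/c_v$ and $h_v=w_v/(\sigma c_v)$. Multiply each $\omega_v$ by $1+\eta h_v$.

In Step 3, $\sigma>0$ by (6) with $T=V$.

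*Lemma 4:* Algorithm **soft-leaders** lowers each gain $O(\eta^{-1}\log(\Lambda/(\eta\delta y_v)))$ times. It returns either a stable configuration with $\Phi\le K\gamma\,c^Ty$, or a vector $w\ge0$ satisfying (6) and

$$w^Ty\le\frac1{1+2\eta}. \tag{12}$$

*Proof:* We show that, throughout the algorithm,

$$\theta\le\frac{1+\eta}2,\qquad m_v\ge\frac{\gamma y_v}{1+\eta}\quad\text{for all } v\in U. \tag{13}$$

Initially $\theta\le\eta$, because $|Q(u)|\le\Lambda\mathbf 1^Tu$. Also $g_v\le a_v+\delta+z_v\le(1+\eta)z_v$, and $\gamma y_v<1$ on $U$. So (13) holds at the start.

Step 4 is executed only when $\theta<1/2$, and it divides each $d_i$ by at most $1+\eta$. The first bound is therefore preserved. No $g_i$ increases, so $m_i$ does not decrease for $i\ne v$. The value $m_v$ falls by a factor of at most $1+\eta$, starting above $\gamma y_v$. This preserves the second bound.

By (2) and (13), $g_v\ge\delta/4$. Thus $z_v$ is lowered only while it exceeds $\gamma y_v\delta/4$, which bounds the number of steps.

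If a configuration is returned, the bound on $\Phi$ follows from Steps 1 and 3. If $w$ is returned, then (7), (13), and $\eta\le1/20$ give

$$w^Ty\le\frac{1+\eta}{(1-\eta)^2(1+10\eta)}\le\frac{1+4\eta}{1+10\eta}\le\frac1{1+5\eta}, \tag{14}$$

which implies (12). ■

*Lemma 5:* Any set returned by **budget-leaders** is $\delta$-feasible and costs at most $K\gamma B$. If $B\ge\mathrm{OPT}$, a set is returned.

*Proof:* Since $c^Ty=B$, the first statement follows from Lemma 4 and Theorem 1.

Let $T$ be feasible with $c(T)\le B$. Suppose that the first $N\ge1$ rounds all reach Step 3. Then $T\ne\emptyset$ by (6). In each of these rounds, (6) and (12) give

$$\sum_{v\in T}\frac{c_v}{c(T)}h_v\ge\frac1{\sigma B},\qquad\sum_{v}\frac{\omega_v}\Omega h_v=\frac{w^Ty}{\sigma B}\le\frac1{(1+2\eta)\sigma B}.$$

Let $X$ be the sum of $1/(\sigma B)$ over these rounds. For $h\in[0,1]$, we have $\eta h/(1+\eta)\le\ln(1+\eta h)\le\eta h$. The final weights therefore satisfy

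$$\frac{\eta X}{1+\eta}\le\sum_{v\in T}\frac{c_v}{c(T)}\ln\omega_v\le\ln\Omega\le\ln n+\frac{\eta X}{1+2\eta}.$$

It follows that $X\le2\eta^{-2}\ln n$ and $\ln\Omega\le3\eta^{-1}\ln n$.

Every round multiplies some weight by exactly $1+\eta$. Hence $N\ln(1+\eta)\le n\ln\Omega$, and $N\le4\eta^{-2}n\ln n$. This is less than the number of rounds allowed. ■

*Theorem 3:* Fix a rational $1<p<\infty$. A deterministic algorithm finds a $\delta$-feasible set $S$ with

$$c(S)\le(1+\zeta)\,4K^2\,\mathrm{OPT}$$

in time polynomial in the input length, $1/\zeta$, and $\log(1/\delta)$. For $p=2$, the set can be made exactly feasible. For $p=2$ and unit costs, it can also be made to satisfy $|S|\le4\,\mathrm{OPT}$.

*Proof:* Start with $B=\min_vc_v/(2K\gamma)$, and multiply $B$ by $1+\eta$ until **budget-leaders** succeeds. By Lemma 5, this takes polynomially many trials. Allowing for finite precision as in Section VI-B, the output costs at most $(1+\eta)^2K\gamma B$.

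If the first trial succeeds, this is less than every $c_v$, so $S=\emptyset$. Otherwise the preceding trial failed, so $B\le(1+\eta)\mathrm{OPT}$. The cost bound then follows from $(1+10\eta)(1+\eta)^3\le1+20\eta$.

Now let $p=2$, and put $A=\operatorname{diag}(a)-(W+W^T)/2$. For $x\ge0$, we have $Q(x^2)=x^TAx$. The off-diagonal entries of $A$ are nonpositive, so replacing any real vector by its absolute value does not increase this quadratic form. Thus $S$ is feasible exactly when $\lambda_{\min}(A_S)\ge0$, and $\delta$-feasible exactly when $\lambda_{\min}(A_S)>-\delta$.

Let $D$ be a common denominator of the entries of $A$, and let $M\ge1$ be an integer bound on $\|DA\|_2$. The product of the nonzero eigenvalues of $DA_S$ is, up to sign, a nonzero coefficient of its integer characteristic polynomial. Each of these eigenvalues therefore has modulus at least $M^{-n}$. With $\delta=1/(DM^n)$, every $\delta$-feasible set is feasible, and $\log(1/\delta)$ is polynomial in the input length.

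For unit costs, take $\zeta=1/(5n)$. Since $\mathrm{OPT}\le n$, the integer $|S|$ is less than $4\,\mathrm{OPT}+1$. ■

*Theorem 4:* Fix a rational $1<p<\infty$, and let $R^*$ be the optimal value of (11). In time polynomial in the input length, $1/\zeta$, and $\log(1/\delta)$, one can find $S$ with

$$|S|\le(1+\zeta)\,4K^2k,\qquad R_p(S)>R^*-\delta .$$

For $p=2$, one can find in polynomial time a set with $|S|\le4k$ and $R_2(S)\ge R^*$. If $W$ is also symmetric, this set satisfies

$$\max_{\|e(0)\|_2\le1}\epsilon_t^2(S)\ \le\ \min_{|T|\le k}\ \max_{\|e(0)\|_2\le1}\epsilon_t^2(T)\qquad\text{for all }t\ge0 .$$

*Proof:* For a trial rate $\lambda$, run **budget-leaders** with unit costs, $B=k$, and tolerance $\delta/2$. Success gives a set of the stated size with $R_p(S)>\lambda-\delta/2$. Failure implies $R^*<\lambda$. Since $|R^*|\le2\sum_{i,j}W_{ij}$, bisection down to an interval of length $\delta/2$ proves the first statement.

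For $p=2$, take $\zeta=1/(5n)$ and let $A=(L+L^T)/2$. For proper subsets $S,T$ of $V$, the difference $R_2(S)-R_2(T)$ is an eigenvalue of $A_S\otimes I-I\otimes A_T$. With $D$ and $M$ defined for this $A$ as in Theorem 3, the difference is either zero or has modulus at least $1/(D(2M)^{n^2})$. Taking $\delta$ equal to this number forces $R_2(S)\ge R^*$. The last statement follows from Section II-A. ■

## IV. Applications and Lower Bounds

Because the diagonal in (1) is arbitrary, Theorem 3 applies to every symmetric matrix with nonpositive off-diagonal entries. It approximates the cheapest set of rows and columns whose deletion leaves a positive semidefinite matrix.

*Corollary 1:* Let $W$ be symmetric and $\alpha\ge0$. For each constraint below, a set satisfying it exactly can be found in time polynomial in the input length and $1/\zeta$, with cost at most $4(1+\zeta)$ times the minimum. For unit costs, the ratio is $4$.

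1. *Immunization:* the spectral radius of $W_S$ is at most $\alpha$.
2. *Pinning with given gains $\kappa_v>0$:* $L+\operatorname{diag}(\kappa_v\mathbf 1_{v\in S})\succeq\alpha I$, provided this holds for $S=V$.
3. *Total convergence error:* $\int_0^\infty\epsilon_t^1(S)\,dt\le\alpha$ whenever $\|e(0)\|_\infty\le1$.

*Proof:* For the first constraint, use the matrix $\alpha I-W$ and the Perron–Frobenius theorem.

For the other two, we need to forbid the deletion of certain indices. Give each a cost exceeding eight times the total cost of the permitted indices. Some feasible set avoids them, so the algorithm will too.

For pinning, let $\Gamma=\operatorname{diag}(\kappa_v)$, and use

$$\begin{pmatrix}L+\Gamma-\alpha I&-\Gamma\\-\Gamma&\Gamma\end{pmatrix}$$

with the first block forbidden. After deleting $S$ from the second block, the Schur complement onto the first is $L+\operatorname{diag}(\kappa_v\mathbf 1_{v\in S})-\alpha I$.

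For the total error, $e^{-L_St}$ is entrywise nonnegative. The worst-case integral is therefore $\mathbf 1^TL_S^{-1}\mathbf 1$, and it is infinite when $L_S$ is singular. Use

$$\begin{pmatrix}\alpha&-\mathbf 1^T\\-\mathbf 1&L\end{pmatrix}$$

with the first index forbidden. If $L_S$ is nonsingular, the Schur complement gives the required condition. If it is singular, its kernel contains the indicator of a component without leaders. That vector is not orthogonal to $\mathbf 1$, so the bordered matrix is not positive semidefinite.

The unit-cost statement follows by integrality, as in Theorem 3. ■

We next show that the ratio must depend on $p$. We use the following result of [14]: there is a constant $C$ such that, for all sufficiently large $\Delta$, minimum dominating set in graphs of maximum degree $\Delta$ is NP-hard to approximate within $\ln\Delta-C\ln\ln\Delta$.

*Theorem 5:* Consider minimizing $|S|$ subject to $R_p(S)\ge\lambda$, with symmetric weights. The following hold even if the output only needs to satisfy $R_p(S)>\lambda-1/2$.

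(a) For $p=1$ and $p=\infty$, every constant ratio is NP-hard.

(b) For fixed $1<p<\infty$ with $K$ sufficiently large, a ratio of $\ln K-O(\ln\ln K)$ is NP-hard.

(c) For any $1<p<\infty$, an algorithm with constant ratio $r$ yields, for every $r'>r$, an $r'$-approximation for minimum vertex cover.

*Proof:* For (a) and (b), take an unweighted graph and $\lambda=1$. The row-sum and column-sum formulas for logarithmic norms [11] show that $R_1(S)=R_\infty(S)$ is the smallest number of leaders adjacent to a follower. The problem is then minimum dominating set, which proves (a).

For $1<p<\infty$ and symmetric $W$, the proof of Lemma 1 gives

$$R_p(S)=\min_{0\ne u\in\mathcal C(S)}\frac1{\mathbf 1^Tu}\sum_{i<j}W_{ij}\,(u_i^s-u_j^s)(u_i^{1-s}-u_j^{1-s}). \tag{15}$$

Every summand is nonnegative, and an edge from a follower $i$ to a leader contributes $u_i$. So every dominating set has $R_p(S)\ge1$.

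Suppose that the degrees are at most $\Delta$, that $K\ge4\Delta\ln(4\Delta^2)$, and that node $i$ is not dominated. Let $\beta=1-1/(4\Delta)$. Set $u_i=1$, set $u_j=\beta^{K+1}$ on the neighbors of $i$, and set $u=0$ elsewhere. Since $s_0=1/(K+1)$, equation (15) gives

$$R_p(S)\le\Delta(1-\beta)+\Delta^2\beta^{K+1}\le\tfrac12 .$$

The problem is again minimum dominating set. Choosing $\Delta=\Theta(K/\ln K)$ proves (b).

For (c), take an unweighted graph on $n_0$ nodes. Add a node $o$, joined to each $i$ with weight $n_0-\deg(i)$, and set $\lambda=n_0$. Then $a_i=0$ at every original node, so any vertex cover together with $o$ is feasible. If $S$ misses both ends of an original edge, the vector equal to $1/2$ on those ends has $Q=-1$. Hence $R_p(S)\le\lambda-1$.

Every admissible output therefore contains a vertex cover, and the optimum is at most one more than the cover number. Applying the reduction to many disjoint copies of the graph makes this additive term negligible. ■

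Every constant ratio below $2$ for vertex cover is NP-hard under the Unique Games Conjecture [15], and the preprint [16] gives an unconditional proof. By these results, for $p=2$ and unit costs, the best polynomial-time ratio lies between $2$ and $4$ unless P = NP.

The last construction also shows why approximating the rate does not solve (10). If the original degrees are at most $\Delta$, then by (15) the single leader $o$ achieves rate at least $n_0-\Delta$. Reaching rate $n_0$ requires an entire vertex cover.

## V. Conclusion

We studied leader selection under an exponential bound on the $\ell^p$ convergence error that holds at all times and from all initial states. For each fixed rational $1<p<\infty$, the minimum cost can be approximated within a constant factor on every weighted directed network. The rate is met exactly for $p=2$, and up to an exponentially small tolerance otherwise. At $p=1$ and $p=\infty$, no constant factor is possible unless P = NP.

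The ratio is not shown to be tight. Gaps remain between $2$ and $4$ at $p=2$, and between about $\ln K$ and $4K^2$ for large $K$. We also do not give a constant ratio for the fixed-time upper bound used in [1], or for a single deadline when $p\ne2$ or the weights are not symmetric.

## References

[1] A. Clark, L. Bushnell, and R. Poovendran, "Leader selection for minimizing convergence error in leader-follower systems: A supermodular optimization approach," in *Proc. WiOpt*, 2012.

[2] A. Clark, B. Alomair, L. Bushnell, and R. Poovendran, "Minimizing convergence error in multi-agent systems via leader selection: A supermodular optimization approach," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[3] A. Clark, Q. Hou, L. Bushnell, and R. Poovendran, "Maximizing the smallest eigenvalue of a symmetric matrix: A submodular optimization approach," *Automatica*, vol. 95, 2018.

[4] S. Saha, A. Adiga, B. A. Prakash, and A. K. S. Vullikanti, "Approximation algorithms for reducing the spectral radius to control epidemic spread," in *Proc. SIAM Int. Conf. Data Mining*, 2015.

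[5] "Edge augmentation to improve algebraic connectivity," arXiv:2612.09517, 2026.

[6] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *Proc. SODA*, 2000.

[7] N. Garg and J. Könemann, "Faster and simpler algorithms for multicommodity flow and other fractional packing problems," *SIAM J. Computing*, vol. 37, 2007.

[8] R. L. Frank and R. Seiringer, "Non-linear ground state representations and sharp Hardy inequalities," *J. Functional Analysis*, vol. 255, 2008.

[9] L. Avena and A. Gaudillière, "Two applications of random spanning forests," *J. Theoretical Probability*, vol. 31, 2018.

[10] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Computing*, vol. 41, 2012.

[11] G. Söderlind, "The logarithmic norm. History and modern theory," *BIT Numerical Mathematics*, vol. 46, 2006.

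[12] F. Kittaneh and Y. Manasrah, "Improved Young and Heinz inequalities for matrices," *J. Math. Anal. Appl.*, vol. 361, 2010; and "Reverse Young and Heinz inequalities for matrices," *Linear and Multilinear Algebra*, vol. 59, 2011.

[13] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, 1978.

[14] M. Chlebík and J. Chlebíková, "Approximation hardness of dominating set problems in bounded degree graphs," *Information and Computation*, vol. 206, 2008.

[15] S. Khot and O. Regev, "Vertex cover might be hard to approximate to within $2-\varepsilon$," *J. Computer and System Sciences*, vol. 74, 2008.

[16] OpenAI, "The factor-two hardness threshold for vertex cover," preprint, github.com/openai/math, 2026.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

## VI. Appendix

### A. Proof of Lemma 2

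By symmetry, assume $s\le1/2$, so that $s_0=s$ and $Ks_0=1-s$. The two inequalities rearrange to

$$x^{2(1-s)}y^{2s}\le(1-2s)x^2+2s\,xy,\qquad xy\le\frac{1-2s}{2-2s}\,y^2+\frac1{2-2s}\,x^{2(1-s)}y^{2s}.$$

Both are instances of the weighted arithmetic-geometric mean inequality. ■

### B. Finite Precision

The values $\theta$, $g_v$, and $F(T)$ are defined by minimizing explicit convex functions. For fixed rational $p$, these functions are Hölder continuous on bounded sets and can be evaluated to any precision. Over a rational box or simplex, the ellipsoid method [17] finds the minimum and a rational feasible point to additive error $2^{-b}$, in time polynomial in $b$ and the data length.

The domains can be bounded as follows. Call $\mu>0$ a *margin* of a configuration if $Q_d(u)\ge\mu\mathbf 1^Tu$ on $\mathcal C(H)$. Then $\mu\le g_v\le a_v+d_v$, and a minimizer for $g_v$ has $\mathbf 1^Tu\le(a_v+d_v)/\mu$. So $g_v$, $m_v$, and $\Phi$ can be computed to relative error $\rho$ with polynomial dependence on $\log(1/\mu)$ and $\log(1/\rho)$.

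In **soft-leaders**, the load stays below $3/4$, so $\delta/4$ is a margin. By (2) and (8), the minimizers of $J$ satisfy $d^Tu\le64$, and $0\le w_v\le4$.

Set $\rho=\eta/(20n)$, and make the following changes.

1. *Load test.* Either certify $Q(\xi)\le-1/2$ for a rational $\xi\in\mathcal C(H)$ with $d^T\xi=1$ and return $w$, or certify $\theta\le(1+\rho)/2$ and continue. The first bound in (13) becomes $\theta\le(1+1.1\eta)/2$. The last two inequalities in (14) still hold with $1-1.1\eta$ in place of $1-\eta$.

2. *Gain test.* For each $v$, either certify $m_v\ge\gamma y_v$, which permits lowering $z_v$, or certify $m_v\le(1+\rho)\gamma y_v$. The second bound in (13) is unchanged. The bound on $\Phi$ grows by a factor of at most $1+\rho$.

3. *Inequality.* For $v\in U$, replace $w_v$ by a multiple of $\rho$ in $[w_v,w_v+2\rho]$. This preserves (6). Since $y_v<1$ on $U$, it increases $w^Ty$ by at most $\eta/10$. Thus (12) still follows from (14).

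4. *Rounding.* Either certify $Km_v\ge1-2\rho$ and take Option 1, or certify $Km_v\le1-\rho$. In the latter case, evaluate both options to relative error $\rho$ and take the smaller estimate. Each step multiplies $\Phi$ by at most $1+3\rho$, so all steps together multiply it by at most $1+\eta$. By (4), the margin never falls below $\rho^n\delta/4$.

With these changes, Lemma 5 holds with cost bound $(1+\eta)^2K\gamma B$.

Finally, each $h_v$ has polynomial bit length, bounded independently of the round. The weights $\omega_v$ are products of polynomially many factors $1+\eta h_v$, so $y_v$ has polynomial bit length as well. By Lemma 4, the same is true of the gains, and the number of convex subproblems is polynomial. This establishes the running times in Theorems 3 and 4. ■
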